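# Sampling While Communicating: Error Exponents of Fixed-Length Universal Feedback Codes Over Discrete Memoryless Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how reliably a fixed rate $R$ can be delivered over an unknown discrete memoryless channel (DMC) with noiseless feedback, when probes and data share one block of channel uses. A code is universal if its error probability vanishes on every channel with the given alphabets and capacity above $R$. For channels with positive transition probabilities, we prove a single-letter upper bound $F$ on the error exponent of universal codes. The bound is zero exactly when $R$ is the capacity of some subset of the input values, however far $R$ lies below the full capacity. We construct one code, independent of the channel, whose exponent is positive on every channel that has capacity above $R$ and no such subset. On positive channels it attains $F$ whenever $F$ is below an explicit threshold. This determines the optimal exponent on an interval around every subset capacity strictly between zero and capacity. A variant determines it near capacity under a regularity condition. For $0<R<\ln\min(|\mathcal X|,|\mathcal Y|)$, exponentially small error on all channels of capacity above $R$ is possible if $R>\ln(|\mathcal X|-1)$ and impossible if $R<\ln(|\mathcal X|-1)$.**

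## I. Introduction

A sender who does not know the channel must spend channel uses finding out which input values are worth using. Tope and Morris [1] reduce this expense by probing in batches and discarding the input values that appear useless. Their aim is to assure a rate $R$, with failure probability $\delta$, from as few probes as possible. Here we charge probes and data to the same budget and ask how small $\delta$ can be.

A sender, Alice, reaches a receiver, Bob, through a DMC with input alphabet $\mathcal X$ of size $a$ and output alphabet $\mathcal Y$ of size $b$. The channel law $W$ has one probability mass function (*pmf*) $W_x$ for each input value $x$, and neither party knows it. We call $W$ *positive* if $w\triangleq\min_{x,y}W_x(y)>0$. We write $C(W)$ for its capacity in nats and $W_S$ for its restriction to a nonempty set $S\subseteq\mathcal X$. The numbers $C(W_S)$ are the *subset capacities* of $W$.

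Throughout, $0<R<\ln\min(a,b)$. A code of length $N$ carries one of $\lceil e^{NR}\rceil$ equally likely messages. Each input is a function of the message and the past outputs, and Bob decodes after $N$ uses. This includes every deterministic scheme that first probes adaptively and then transmits. We also use the word *code* for a sequence of codes indexed by $N$.

Let $\delta_N(W)$ be the average error probability. A code is *universal* if $\delta_N(W)\to0$ whenever $C(W)>R$. Its *exponent* on $W$ is

$$E(W)\triangleq\liminf_{N\to\infty}-\tfrac1N\ln\delta_N(W).$$

Thus about $\ln(1/\delta)/E(W)$ channel uses suffice for a small failure probability $\delta$. Let $E^*(R,W)$ be the supremum of $E(W)$ over universal codes.

For a known channel, the best exponent above the critical rate is the sphere-packing exponent, with or without feedback [2]–[4]. Universal decoding attains the random coding exponent of any *fixed* input pmf without channel knowledge [3], but the best input pmf depends on the channel. Lomnitz and Feder [5] learn that pmf through feedback and attain capacity, and Tridenski and Zamir [6] adapt it across blocks. Variable-length codes for unknown channels are studied in [7]–[9], the selection of a channel by probing in [10], and the limits of universal erasure decoding in [11]. To our knowledge, earlier work does not determine even when $E^*$ is positive.

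Our upper bound uses a change of measure in the manner of Haroutunian [12]. Its mechanism is related to the observation of Fan and Glynn [13] that bandit algorithms with optimal mean regret have heavy regret tails. Our code uses the fixed-point method of deterministic calibration and defensive forecasting [14], [15], which is close to Blackwell approachability [16].

This paper proves the following, where $R<C(W)$.

1. For positive $W$, $E^*(R,W)\le F(R,W)$, where $F$ is the single-letter quantity in Eq. 2. It never exceeds the sphere-packing exponent.
2. For positive $W$, $E^*(R,W)=0$ if and only if $R$ is a subset capacity. One universal code has a positive exponent on every channel for which $R$ is not a subset capacity.
3. The same code has exponent exactly $F$ on every positive channel for which $F$ is below the threshold in Eq. 13.
4. For positive channels satisfying a regularity condition, $E^*=F$ near capacity. Even with binary inputs this can be strictly below the known-channel exponent.

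At other rates we obtain upper and lower bounds that need not meet.

Section II introduces $F$, and Section III proves the upper bound. Section IV describes the sampling algorithm and the resulting codes. Section V combines the bounds, and Section VI lists what remains open.

## II. Equalized Test Channels

For an input pmf $P$ and a channel $V$, let $PV$ be the output pmf and $I(P,V)$ the mutual information. Let $\mathrm{Opt}(V)$ be the set of capacity-achieving input pmfs, and let $U$ be uniform on $\mathcal X$. With $D$ the Kullback-Leibler divergence, the *cost* of the pair $(P,V)$ is

$$D(V\|W|P)\triangleq\sum_xP(x)D(V_x\|W_x).$$

It is lower semicontinuous in $(P,V,W)$, and continuous when $W$ is positive.

We use these standard facts [2], [3]. The function $I$ is continuous, concave in $P$ and convex in $V$. For every output pmf $q$,

$$\sum_xP(x)D(V_x\|q)=I(P,V)+D(PV\|q).\tag{1}$$

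The *optimality conditions* say that $P\in\mathrm{Opt}(V)$ if and only if, for some $r$, $D(V_x\|PV)\le r$ for all $x$, with equality on the support of $P$. In that case $r=C(V)$. All members of $\mathrm{Opt}(V)$ have the same output pmf.

Call $(P,V)$ *equalized at level* $r$ if $D(V_x\|PV)=r$ for every $x$ with $P(x)>0$. Nothing is required of the other rows. Define

$$F(r,W)\triangleq\min\{D(V\|W|P):(P,V)\text{ is equalized at level }r\},\tag{2}$$

with $\min\emptyset=\infty$. We write $F(r)$ when $W$ is clear. The input pmf is minimized here, whereas the classical exponents maximize over it.

**Lemma II.1** *Zeros of $F$. The minimum in Eq. 2 is attained whenever the set is nonempty, and $F$ is lower semicontinuous in $r$. Moreover, $F(r)=0$ if and only if $r$ is a subset capacity of $W$.*

*Proof.* Since $P(x)V_x\le PV$, the function $D(V_x\|PV)$ is continuous wherever $P(x)>0$. The level of an equalized pair is $I(P,V)\le\ln b$. Hence the equalized triples $(P,V,r)$ form a compact set, which gives the first two claims.

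A pair has zero cost exactly when $V=W$ on the support $S$ of $P$. If it is equalized at level $r$, the optimality conditions give $C(W_S)=r$. Conversely, an optimal input pmf for $W_S$ forms with $W$ an equalized pair at level $C(W_S)$. □

**Lemma II.2** *Changing the Level. Let $W$ be positive.*

*(a) If $c>0$ is a subset capacity and $|r-c|\le wc$, there is a pair $(P,V)$ equalized at level $r$ with $D(V_x\|W_x)\le (r-c)^2/(wc^2)$ on the support of $P$. In particular $F(r)\le (r-c)^2/(wc^2)$.*

*(b) If $r\ge R$ and $\tau=(r-R)/R$, then*

$$F(R)\le(1+\tau)\Big[F(r)+\frac{\tau}{w}\big(\tau+\sqrt{F(r)}\big)\Big].\tag{3}$$

*Proof.* Let $(P,V)$ be equalized at level $r_0>0$, with output pmf $q$. To move it to a level $r_1>0$, put $s=r_1/r_0-1$. For $x$ in the support, the function

$$t\mapsto D\big(V_x+t(V_x-q)\,\|\,q\big)$$

is convex and continuous. It equals $0$ at $t=-1$ and $r_0$ at $t=0$. It is therefore at most $(1+t)r_0$ on $[-1,0]$ and at least $(1+t)r_0$ for $t\ge0$.

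If $V_x+s(V_x-q)$ is a pmf, there is thus an $s_x$ between $0$ and $s$ for which $V'_x=V_x+s_x(V_x-q)$ has divergence $r_1$ from $q$. Let $P'(x)\propto P(x)/(1+s_x)$. Then $\sum_xP'(x)(V'_x-q)=0$, so $(P',V')$ is equalized at level $r_1$.

(a) Start from a pair $(P,W)$ at level $c$ and take $r_1=r$. Since $|s|\le w$, the new rows are pmfs, and

$$D(V'_x\|W_x)\le s_x^2\sum_y\frac{(W_x(y)-q(y))^2}{W_x(y)}\le \frac{s^2}{w}.$$

(b) Start from a minimizer at level $r$ and take $r_1=R$. Now $s_x\le0$, $|s_x|/(1+s_x)\le\tau$, and $P'\le(1+\tau)P$. Put $d_x=D(V_x\|W_x)$. Summing over the support of $q$,

$$\begin{aligned}D(V'_x\|W_x)-d_x&\le\sum_y\big(V'_x(y)-V_x(y)\big)\ln\frac{V'_x(y)}{W_x(y)}\\&=\frac{|s_x|}{1+s_x}\Big[\sum_yq(y)\ln\frac{V'_x(y)}{W_x(y)}-D(V'_x\|W_x)\Big]\\&\le\tau\max_y\frac{V'_x(y)-W_x(y)}{W_x(y)}\le\frac\tau w\big(\tau+\sqrt{d_x}\big).\end{aligned}$$

The last step is Pinsker's inequality. Averaging with $P'$ and using the concavity of the square root gives Eq. 3. □

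Let $E_{\rm sp}(R,P)\triangleq\min\{D(V\|W|P):I(P,V)\le R\}$. The sphere-packing exponent is $E_{\rm sp}(R)=\max_PE_{\rm sp}(R,P)$.

**Lemma II.3** *Comparison With Sphere Packing. If $W$ is positive and $R<C(W)$, some pair $(P,V)$ equalized at level $R$ has cost $E_{\rm sp}(R,P)$. Hence $F(R)\le E_{\rm sp}(R)$.*

*Proof.* The constraint $I(P,V)\le R$ is convex in $V$ and strictly feasible. By Berge's maximum theorem, $E_{\rm sp}(R,P)$ is continuous in $P$, and its convex set of minimizers $\mathcal M(P)$ has a closed graph.

Take $\eta>0$ with $(1-\eta)C(W)>R$. Kakutani's theorem gives a pair with

$$P\in(1-\eta)\mathrm{Opt}(V)+\eta U,\qquad V\in\mathcal M(P).$$

Concavity gives $(1-\eta)C(V)\le I(P,V)\le R$, so $V\ne W$. As $P$ has full support, $W$ is the only unconstrained minimizer of the cost, so $I(P,V)=R$. A limit point as $\eta\to0$ has $I(P,V)=C(V)=R$ and is the required pair. □

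## III. Bounding the Error Exponent

Suppose the discarded input values look useless during their few probes, while the surviving values support a rate barely above $R$. The channel might really be like this, so a universal code cannot afford to spend a fixed fraction of the block on further probes. A short bad stretch at the end then causes an error. The next lemma makes this precise.

We use the strong converse with feedback [17]: on a DMC with noiseless feedback, the average error probability tends to one for every code sequence of rate above capacity.

**Lemma III.1** *Late Failure. Suppose $C(V)>R$ and a code satisfies $\delta_N(V)\to0$. Then for every positive $W$,*

$$\limsup_{N\to\infty}-\tfrac1N\ln\delta_N(W)\le\max_{P:\,I(P,V)\ge R}D(V\|W|P)+\Big(1-\frac R{C(V)}\Big)\ln\frac1w.\tag{4}$$

*Proof.* Let $\bar P_N$ be the time average of the input marginals when the code runs on $V$. Fano's inequality and concavity give

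$$(1-o(1))NR\le\sum_{t=1}^NI(X_t;Y_t)\le N\,I(\bar P_N,V).$$

Every limit point $P$ of $\bar P_N$ therefore has $I(P,V)\ge R$.

Fix $0<\alpha<R/C(V)$. Run the code on an auxiliary channel that acts as $V$ for the first $\lfloor\alpha N\rfloor$ uses and emits independent uniform outputs afterwards. By the strong converse, its error probability $p_N$ tends to one.

The first $\lfloor\alpha N\rfloor$ inputs have the same law as on $V$. By the chain rule, the divergence of the auxiliary law of the message and outputs from their law on $W$ is at most

$$N\,D(V\|W|\bar P_N)+\big((1-\alpha)N+1\big)\ln(1/w).$$

Data processing, applied to the error event, bounds this divergence below by $-p_N\ln\delta_N(W)-\ln2$. Let $N\to\infty$ and then $\alpha\uparrow R/C(V)$. □

**Theorem III.2** *Converse for Universal Codes. For every universal code and every positive $W$,*

$$\limsup_{N\to\infty}-\tfrac1N\ln\delta_N(W)\le F(R,W).$$

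*Proof.* Let $(P,V)$ attain $F(R)$, with output pmf $q$. The pmfs $P'$ that satisfy $P'V=q$ and are supported within the support of $P$ form a polytope. Each is equalized with $V$, and the cost is linear in $P'$. We may therefore take $P$ to be a vertex, so that the rows of $V$ on its support $S$ are linearly independent.

Set $V_x=q$ for $x\notin S$, which does not change the cost. The optimality conditions and linear independence give

$$C(V)=R,\qquad \mathrm{Opt}(V)=\{P\}.\tag{5}$$

We next find channels $V^k\to V$ with $C(V^k)>R$.

*Case 1: two rows in $S$ give positive probability to the same output $y$.* The rows differ, so one of them, say row $x$, also gives positive probability to some $y'\ne y$. Move mass $t$ from $y'$ to $y$ in this row. The second derivative of $I(P,V)$ at $t=0$ is

$$P(x)\sum_{z\in\{y,y'\}}\Big(\frac1{V_x(z)}-\frac{P(x)}{q(z)}\Big)>0.$$

Hence there are arbitrarily small $t$, positive or negative, for which the mutual information exceeds $R$.

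*Case 2: the rows in $S$ have disjoint supports.* Then $P$ is uniform on $S$ and $R=\ln|S|$, so $|S|<\min(a,b)$. Choose $x_0\notin S$ and $y_0$ with $q(y_0)\le1/b$. Let $e$ be the point mass at $y_0$ and put $v_s=(1-s)q+se$. Let $s_0$ be the largest $s$ with $D(v_s\|q)\le R$. Since $D(e\|q)\ge\ln b>R$, we have $s_0<1$.

Replace row $x_0$ by $v_{s_0}$. If $s_0=0$, nothing changes. Otherwise $v_{s_0}$ lies outside the span of the rows in $S$. Indeed, those rows have disjoint supports, and none equals $e$ because $|S|q(y_0)<1$. So Eq. 5 still holds. For $s>s_0$, using $v_s$ as row $x_0$ makes $P$ violate the optimality conditions, so the capacity exceeds $R$.

Apply Lemma III.1 to $V^k$. By Eq. 5 and compactness, the sets $\{P':I(P',V^k)\ge R\}$ shrink to $\{P\}$. Also $C(V^k)\to R$. The right side of Eq. 4 thus tends to $D(V\|W|P)=F(R)$. □

## IV. Channel Sampling While Transmitting

An estimate from $o(N)$ initial probes can be wrong with probability $e^{-o(N)}$, so trusting it can destroy the exponent. We instead let Alice forecast the channel at every use, in a way that is accurate on average for *every* output sequence.

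A *sampling rule* $\Pi$ assigns to each channel $V$ a nonempty convex set $\Pi(V)$ of input pmfs, and has a closed graph. For $0\le\rho\le1$ define

$$E_\Pi(\rho,W)\triangleq\min_V\ \min_{P\in\Pi(V)}\Big\{D(V\|W|P)+\rho\big(I(P,V)-R\big)\Big\}.\tag{6}$$

Fix $N\ge2$ and put

$$\ell=\ln(bN),\qquad\Lambda=\ell\sqrt{ab+2},\qquad\beta=\frac{\Lambda}{4\sqrt N}.$$

For any channel $V$, let $\tilde V_x(y)=(1-1/N)V_x(y)+1/(bN)$. To a pair $(P,V)$ attach the score and the feature vector

$$i(x,y)=\ln\frac{\tilde V_x(y)}{(P\tilde V)(y)},\qquad\phi(x,y)=\Big(\mathbf e_{x,y},\ \frac{\ln\tilde V_x(y)}\ell,\ \frac{i(x,y)}\ell\Big),$$

where $\mathbf e_{x,y}$ is a standard basis vector of $\mathbb R^{ab}$. Then $\phi$ is continuous in $(P,V)$ and has Euclidean norm at most $\sqrt3$. Write

$$\bar\phi(x)=\sum_yV_x(y)\phi(x,y),\qquad\mu=\sum_xP(x)\bar\phi(x).$$

For every $A\in\mathbb R^{ab+2}$ there is a pair with $P\in\Pi(V)$ and

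$$\langle A,\phi(x,y)-\bar\phi(x)\rangle\le0\quad\text{for all }x,y.\tag{7}$$

To see this, map $(P,V)$ to the set of $(P',V')$ such that $P'\in\Pi(V)$ and each $V'_x$ is supported on the maximizers of $y\mapsto\langle A,\phi(x,y)\rangle$. This map has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, which satisfies Eq. 7.

Algorithm 1 uses one such pair, fixed in advance, for each possible history. A subscript $t$ refers to the pair $(P_t,V_t)$.

**Algorithm 1** Input selection and scoring for one message

```
1: Input: rule Π, independent uniform random numbers ω_1, ..., ω_N
2: A ← 0, B ← 0, J ← 0
3: for t = 1, ..., N do
4:     choose (P_t, V_t) with P_t ∈ Π(V_t) satisfying Eq. 7 for A
5:     ξ_t(x) ← φ̄_t(x) − μ_t for every x
6:     use ω_t to draw x_t from Q_t(x) ∝ P_t(x) exp(−β⟨B, ξ_t(x)⟩)
7:     read the channel output y_t
8:     A ← A + φ_t(x_t, y_t) − φ̄_t(x_t)     {forecast error}
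9:     B ← B + ξ_t(x_t)                      {composition error}
10:    J ← J + i_t(x_t, y_t)                 {decoding score}
11: end for
12: Output: J
```

Each message has its own independent random numbers. Alice runs the algorithm for her message and transmits the values $x_t$. Bob runs it for every message against the received sequence and chooses the highest score, breaking ties by a fixed order. No channel uses are reserved for probes.

**Theorem IV.1** *Coding With an Adaptive Input pmf. For every sampling rule $\Pi$ and every $N\ge2$, there is a deterministic code such that, for all $W$ and all $\rho\in[0,1]$,*

$$\delta_N(W)\le64(N+1)^{ab}\exp\big(-NE_\Pi(\rho,\tilde W)+9\Lambda\sqrt N\big).\tag{8}$$

For a constant rule $\Pi(V)=\{P\}$, this recovers the universal random coding exponent of [3].

*Proof.* The increments of $A$ and $B$ have squared norm at most $12$. By Eq. 7, the final value of $A$ satisfies $\|A\|^2\le12N$ on every path.

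Since $\xi_t$ has mean zero under $P_t$, Jensen's inequality shows that the normalizer in line 6 is at least one. Write $B_{t-1}$ for the value used at step $t$ and $B$ for the final value. Then

$$\|B\|^2=\sum_t\big(2\langle B_{t-1},\xi_t(x_t)\rangle+\|\xi_t(x_t)\|^2\big),$$

and therefore, on every path,

$$\prod_tQ_t(x_t)\le\exp\Big(6\beta N-\frac\beta2\|B\|^2\Big)\prod_tP_t(x_t).\tag{9}$$

*Wrong messages.* Condition on the transmitted inputs and the outputs. The inputs simulated for a wrong message have law $\prod_tQ_t$, computed along their own history. For every pair and every $y$ we have $\sum_xP(x)e^{i(x,y)}=1$. Using Eq. 9 and summing over the inputs from last to first, the score $J'$ of a wrong message satisfies $\mathbb E\,e^{J'}\le e^{6\beta N}$.

Let $J$ be the true score. Markov's inequality and the union bound show that the error probability, averaged over the random numbers, is at most

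$$\mathbb E\min\{1,e^{NR+6\beta N-J}\}\le e^{6\beta N+\rho NR}\,\mathbb E\,e^{-\rho J}.\tag{10}$$

*The true message.* Let $z=\big((-\ln\tilde W_x(y))_{x,y},\ \ell,\ \rho\ell\big)$. Then $\|z\|\le\Lambda$ and

$$\langle z,\phi_t(x,y)\rangle=\ln\frac{\tilde V_{t,x}(y)}{\tilde W_x(y)}+\rho\,i_t(x,y).$$

We have $W\le\tilde W/(1-1/N)$, $(1-1/N)^{-N}\le4$, and $\sum_t\phi_t(x_t,y_t)=A+B+\sum_t\mu_t$. Hence

$$\mathbb E\,e^{-\rho J}\le4\sum_{x^N,y^N}\Big[\prod_tQ_t(x_t)\tilde V_{t,x_t}(y_t)\Big]\exp\Big(-\Big\langle z,A+B+\sum_t\mu_t\Big\rangle\Big).\tag{11}$$

Since $\tilde V_t\ge(1-1/N)V_t$ and $D(P_tV_t\|P_t\tilde V_t)\ge0$,

$$\begin{aligned}\langle z,\mu_t\rangle&\ge D(V_t\|\tilde W|P_t)+\rho I(P_t,V_t)+2\ln(1-1/N)\\&\ge E_\Pi(\rho,\tilde W)+\rho R+2\ln(1-1/N).\end{aligned}$$

The other two terms satisfy

$$-\langle z,A\rangle\le\Lambda\sqrt{12N},\qquad-\langle z,B\rangle-\frac\beta2\|B\|^2\le\frac{\Lambda^2}{2\beta}.$$

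Insert these bounds and Eq. 9 into Eq. 11. The remaining products $\prod_tP_t(x_t)\tilde V_{t,x_t}(y_t)$ sum to one. So Eq. 10 is at most

$$64\exp\Big(-NE_\Pi(\rho,\tilde W)+12\beta N+\frac{\Lambda^2}{2\beta}+\Lambda\sqrt{12N}\Big).$$

The last three terms add up to less than $9\Lambda\sqrt N$.

*One code for all channels.* For a fixed code, group the erroneous pairs (message, output sequence) by their matrix $\mathbf n$ of input-output counts. Then

$$\delta_N(W)=\sum_{\mathbf n}\gamma(\mathbf n)\prod_{x,y}W_x(y)^{\mathbf n(x,y)},$$

where $\gamma(\mathbf n)\ge0$ does not depend on $W$. The sum of $\gamma(\mathbf n)/\mathbb E\gamma(\mathbf n)$, over the matrices with nonzero mean, has expectation at most $(N+1)^{ab}$. Some realization therefore has $\gamma(\mathbf n)\le(N+1)^{ab}\,\mathbb E\gamma(\mathbf n)$ for every $\mathbf n$. This realization satisfies Eq. 8. □

We now choose the rule. Given a threshold $T>0$, Alice uses the optimal inputs of her forecast if its capacity exceeds $T$, and otherwise samples all input values:

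$$\Pi_T(V)=\begin{cases}\mathrm{Opt}(V),&C(V)>T,\\ \mathrm{conv}\big(\mathrm{Opt}(V)\cup\{U\}\big),&C(V)=T,\\ \{U\},&C(V)<T.\end{cases}$$

The graph is closed because $C$ and $I$ are continuous. For $N\ge3$, the *threshold-$T$ code* is the code of Theorem IV.1 for the rule $(1-\eta_N)\Pi_T+\eta_NU$, where $\eta_N=1/\ln N$. Define

$$G(r)=G(r,W)\triangleq\min_{V:\,C(V)\le r}D(V\|W|U).$$

This is nonincreasing in $r$, and it is positive when $r<C(W)$.

**Theorem IV.2** *Threshold Codes. If $C(W)>\max(T,R)$, the threshold-$T$ code has $\delta_N(W)\le e^{-kN/\ln N}$ for some $k>0$, depending on $W$, and all large $N$. In particular, it is universal if $T\le R$. For every $W$ and every $\rho\in[0,1]$, its exponent satisfies*

$$E(W)\ge\min\Big\{G(T)-\rho R,\ \inf_{r\ge T}\big[F(r)+\rho(r-R)\big]\Big\}.\tag{12}$$

*Proof.* Choose $r_1$ with $\max(T,R)<r_1<C(W)$. By compactness and Pinsker's inequality, there is $g>0$ with $G(r_1,\tilde W)\ge g$ for all large $N$.

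If $C(V)\le r_1$, the objective defining $E_\Pi(\rho,\tilde W)$ is at least $\eta_Ng-\rho R$. If $C(V)>r_1$, it is at least $\rho((1-\eta_N)r_1-R)$. With $\rho=\eta_Ng/(2R)$, both exceed a positive multiple of $\eta_N$ for large $N$. Eq. 8 gives the first claim.

For fixed $\rho$, Eq. 8, compactness and lower semicontinuity give $E(W)\ge E_{\Pi_T}(\rho,W)$. The objective in Eq. 6 is concave in $P$, so only two cases need checking. If $P=U$ and $C(V)\le T$, it is at least $G(T)-\rho R$. If $P\in\mathrm{Opt}(V)$ and $r=C(V)\ge T$, the pair is equalized at level $r$, so it is at least $F(r)+\rho(r-R)$. □

## V. Results

For positive $W$ with $C(W)>R$, put

$$\kappa=\min\{G(R)/2,\ R,\ 1\},\qquad\theta(R,W)=(w\kappa/2)^2>0.\tag{13}$$

**Theorem V.1** *One Code for All Channels. The threshold-$R$ code is universal and has the following properties on every $W$ with $C(W)>R$.*

*(a) If $R$ is not a subset capacity, then $E(W)>0$.*

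*(b) If $W$ is positive, then*

$$\min\{F(R,W),\theta(R,W)\}\le E(W)\le E^*(R,W)\le F(R,W).\tag{14}$$

*Consequently, for positive $W$, $E^*(R,W)=0$ if and only if $R$ is a subset capacity. Each subset capacity in $(0,C(W))$ lies in an open interval of rates on which $E(W)=E^*(R,W)=F(R,W)$.*

*Proof.* (a) Choose $\rho\in(0,1]$ with $\rho R<G(R)$. By Lemma II.1, the function $F(r)+\rho(r-R)$ is positive and lower semicontinuous on $[R,\ln b]$, and it is infinite beyond. Its infimum is therefore positive, and Eq. 12 applies.

(b) The upper bound is Theorem III.2. For the lower bound, take $\rho=\kappa/R$ in Eq. 12. The first term is $G(R)-\kappa\ge\kappa\ge\theta$.

For the second term, let $r\ge R$, $\tau=(r-R)/R$ and $d=F(r)$. It suffices to show that $d+\kappa\tau<\theta$ implies $F(R)\le d+\kappa\tau$. Since $w\le1/2$ and $\kappa\le1$, this hypothesis gives

$$\sqrt d\le w\kappa/2,\qquad d\le\kappa/16,\qquad\tau\le w\kappa/8\le1/16.$$

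By Eq. 3,

$$F(R)-d\le\tau\Big[d+\frac{(1+\tau)(\tau+\sqrt d)}w\Big]\le\kappa\tau\Big[\frac1{16}+\frac{17}{16}\cdot\frac58\Big]\le\kappa\tau.$$

The characterization of the zeros now follows from Lemma II.1. As $R$ approaches a subset capacity in $(0,C(W))$, Lemma II.2(a) gives $F(R)\to0$, while $\theta$ stays bounded away from zero. The bounds in Eq. 14 then coincide. □

For example, take the ternary symmetric channel with diagonal entries $0.8$ and all other entries $0.1$. Its capacity is about $0.663$ bits. Any two input values have capacity $0.9\,(1-h_2(1/9))\approx0.447$ bits, where $h_2$ is the binary entropy. At that rate every universal code has exponent zero, while at every other rate between zero and capacity $E^*$ is positive. Thus $E^*$ is not monotone in $R$. This is possible because a universal code of higher rate has to work on fewer channels.

**Corollary V.2** *Exponential Reliability on All Channels. A code with $E(W)>0$ for every $W$ of capacity above $R$ exists if $R>\ln(a-1)$. No such code exists if $R<\ln(a-1)$.*

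In particular, such a code exists at every admissible rate for binary inputs, and at no admissible rate if $a>b$.

*Proof.* A proper subset of the inputs has capacity at most $\ln(a-1)$, so Theorem V.1(a) gives the first claim.

If $R<\ln(a-1)$, continuity provides a positive channel with $a-1$ inputs and capacity $R$. Its optimal output pmf $q$ has an entry $q(y)\le1/b$. Add a positive row so close to the point mass at $y$ that its divergence from $q$ exceeds $R$. The resulting channel has capacity above $R$ and has $R$ as a subset capacity. A code as in the statement would be universal, contradicting Theorem III.2. □

The collapse is not caused only by channels whose capacity is arbitrarily close to $R$. Say that a code has *margin* $\epsilon$ if $\delta_N(V)\to0$ whenever $C(V)>R+\epsilon$.

**Theorem V.3** *Allowing a Margin. Let $W$ be positive, and let $R<C(W)$ be a subset capacity. The best exponent on $W$ among codes of margin $\epsilon$ is $\Theta(\epsilon)$ as $\epsilon\downarrow0$, with constants depending on $W$ and $R$.*

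*Proof.* The threshold-$(R+\epsilon)$ code has margin $\epsilon$. With a small fixed $\rho>0$, Eq. 12 shows that its exponent is at least $\rho\epsilon$ for all small $\epsilon$.

For the upper bound, take the pair $(P,V)$ of Lemma II.2(a) with $c=R$ and $r=R+2\epsilon$. Let $S$ be the support of $P$, let $q=PV$, and set $V_x=q$ outside $S$. Then $C(V)=R+2\epsilon$. By Eq. 1, $I(P',V)\ge R$ forces $P'(S)\ge R/(R+2\epsilon)$. Lemma III.1 bounds the exponent by

$$\frac{4\epsilon^2}{wR^2}+\frac{4\epsilon}R\ln\frac1w.\qquad\square$$

We next treat rates near $C=C(W)>0$. Call a positive $W$ *regular* if it has a unique optimal input pmf $P_0$, with support $S$ and output pmf $q_0$, and $D(W_x\|q_0)<C$ for all $x\notin S$. Let $c'$ be the largest subset capacity below $C$. Let $\sigma_x^2$ be the variance of $\ln(W_x(Y)/q_0(Y))$ for $Y\sim W_x$.

**Theorem V.4** *Rates Near Capacity. Let $W$ be regular and fix $c'<T_1\le T_2<C$. For all $R<C$ sufficiently close to $C$:*

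*(a) Every threshold-$T$ code with $T\in[T_1,T_2]$ has $E(W)=E^*(R,W)=F(R)$.*

*(b) If the numbers $\sigma_x^2$, $x\in S$, are not all equal, then $E^*(R,W)<E_{\rm sp}(R)$.*

*Proof.* (a) Uniqueness of $P_0$ makes the rows of $W_S$ linearly independent, so $I(\cdot,W_S)$ has a negative definite Hessian. By the implicit function theorem, channels $V_S$ near $W_S$ have a unique optimal input pmf $P^*(V_S)$, which is positive on $S$ and smooth in $V_S$.

The function $h(V_S)=D(V_S\|W_S|P^*(V_S))$ has a minimum of zero and a positive definite Hessian at $W_S$. It is thus strictly convex on a small closed ball $\mathcal B$ of channels around $W_S$. Let

$$f(R)=\min\{h(V_S):V_S\in\mathcal B,\ C(V_S)\le R\}.$$

Shrinking the rows toward $q_0$ shows that this convex program is strictly feasible and that $f(R)=O((C-R)^2)$. Its constraint is active, so $F(R)\le f(R)$. Lagrange duality gives $\rho\ge0$ with

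$$h(V_S)+\rho\big(C(V_S)-R\big)\ge f(R)\quad\text{on }\mathcal B.\tag{15}$$

Evaluating Eq. 15 at the minimizer for the rate $2R-C$ gives $\rho=O(C-R)$. For $R$ near $C$, we therefore have $\rho\le1$ and $G(T_2)-\rho R\ge f(R)$. By Eq. 12 and Theorem III.2, it remains to show that

$$D(V\|W|P)+\rho(r-R)\ge f(R)\tag{16}$$

for every pair equalized at a level $r\ge T_1$.

Suppose Eq. 16 fails along a sequence $R\uparrow C$. The costs of the offending pairs tend to zero. Every limit point is equalized with zero cost at a level above $c'$, hence at level $C$. Thus $r\to C$, $P\to P_0$, $V_S\to W_S$ and $q=PV\to q_0$.

Let $\nu=1-P(S)$. For $x\notin S$ with $P(x)>0$, we have $D(V_x\|q)=r\to C>D(W_x\|q_0)$. Hence $D(V_x\|W_x)\ge k_0$ for a constant $k_0>0$.

Let $\bar P$ be $P$ conditioned on $S$, let $\bar q=\bar PV$, and let $q^*$ be the optimal output pmf of $V_S$. Eq. 1 gives $C(V_S)\le r$ and

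$$r-D(\bar q\|q)=I(\bar P,V)=C(V_S)-D(\bar q\|q^*).$$

So $D(\bar q\|q^*)\le D(\bar q\|q)=O(\nu^2)$. Pinsker's inequality and linear independence yield $\|\bar P-P^*(V_S)\|_1=O(\nu)$. Therefore, eventually,

$$D(V\|W|P)\ge h(V_S)+k_0\nu-O(\nu)\max_{x\in S}D(V_x\|W_x)\ge h(V_S).$$

Together with $r\ge C(V_S)$ and Eq. 15, this proves Eq. 16, a contradiction.

(b) Take the pair $(P,V)$ of Lemma II.3, with output pmf $q$. Its cost is at least $F(R)>0$ and at most $E_{\rm sp}(R)$, which tends to zero. As above, $P\to P_0$, $V_S\to W_S$ and $q\to q_0$.

By duality, $V$ minimizes $D(\cdot\|W|P)+\rho' I(P,\cdot)$ for some $\rho'>0$. The minimizer is unique on the support of $P$. By Eq. 1, it satisfies $V_x\propto W_x^{1-s}q^s$ there, with $s=\rho'/(1+\rho')$. Since $V_S\to W_S$, we have $s\to0$, and so

$$D(V_x\|W_x)=\tfrac12s^2\big(\sigma_x^2+o(1)\big),\qquad x\in S.$$

Choose $x,x'\in S$ with $\sigma_x^2>\sigma_{x'}^2$, and form $P^t$ from $P$ by moving mass $t$ from $x'$ to $x$. The function

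$$\psi(t)=\min_{V'}\big[D(V'\|W|P^t)+\rho'(I(P^t,V')-R)\big]$$

is at most $E_{\rm sp}(R)$, and $\psi(0)=E_{\rm sp}(R,P)\ge F(R)$. By Danskin's theorem and equalization,

$$\psi'(0)=D(V_x\|W_x)-D(V_{x'}\|W_{x'})>0$$

for $R$ near $C$. Hence $F(R)<E_{\rm sp}(R)$. □

Every positive binary-input channel with $C>0$ is regular and has $c'=0$. For binary inputs the choice $T=R/2$, which needs no channel knowledge, is therefore optimal near capacity. The variance condition in (b) holds, for instance, for positive channels close enough to a noisy Z-channel of positive capacity.

Finally, we return to the setting that motivates [1], with many randomly drawn input values and few output values. The hypothesis below covers a Dirichlet law conditioned on all entries exceeding a small constant.

**Corollary V.5** *Many Input Values. Draw rows independently from a law whose support $K$ is connected and contains only positive pmfs. Let $W^{(a)}$ consist of the first $a$ rows. Suppose some $b$ rows in $K$ have capacity above $R$. Then, almost surely, the threshold-$R$ code has the optimal exponent $F(R,W^{(a)})$ for all large $a$, and this exponent tends to zero as $a\to\infty$.*

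*Proof.* The support is compact, so $w$ is bounded away from zero. Capacity is continuous on the connected set $K^b$ and vanishes when all rows agree. So some tuple in $K^b$ has capacity $R$. The sampled rows are almost surely dense in $K$, so there are subset capacities tending to $R$. Lemma II.2(a) gives $F\to0$.

Choose $v_1,\dots,v_b\in K$ with capacity above $R$. Choose $\zeta>0$ so that moving each by at most $2\zeta$ in $\ell_1$ distance keeps the capacity above $R$. Let $\mathcal X_j$ be the set of inputs whose rows are within $\zeta$ of $v_j$. Any $V$ with $C(V)\le R$ must move every row of some $\mathcal X_j$ by more than $\zeta$. Pinsker's inequality gives

$$G(R)\ge\frac{\zeta^2}2\min_j\frac{|\mathcal X_j|}a.$$

By the strong law of large numbers, $G(R)$ and $\theta$ are eventually bounded away from zero. Eq. 14 completes the proof. □

In contrast, the known-channel exponent of $W^{(a)}$ is nondecreasing in $a$ and eventually positive. Adding input values cannot hurt a sender who knows the channel, yet here it drives the exponent of every universal code to zero.

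## VI. Conclusions and Future Work

We counted probes and data together and bounded the reliability that survives when the input pmf must be learned. On positive channels the optimal exponent vanishes exactly at the subset capacities. Around each of them strictly between zero and capacity, it is given by Eq. 2 and is attained by a code that knows only the rate and the alphabets. For regular channels the same formula holds near capacity.

We did not determine $E^*$ at all rates. The converse assumes a positive channel, and Corollary V.2 leaves open the single rate $R=\ln(a-1)$. Theorems V.1 and V.4 use different thresholds, and we do not know whether one code is optimal in both ranges. The codes also rely on fixed points and random coding, so an efficient construction remains to be found.
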